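\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}

\title{Continuous-time limits of accelerated forward-backward schemes:
convergence, nonconvergence, and two distinct dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order differential inclusion is the standard continuous-time model of
FISTA for minimizing $f+g$. To our knowledge, convergence of the algorithm to
this model has not been proved, even for the Lasso. We prove it in finite
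dimension when $g$ is finite and polyhedral and $\nabla f$ is Lipschitz and
piecewise analytic. The inclusion then has exactly one solution, and this
solution is piecewise analytic. The iterates and their discrete velocities
converge to it on bounded time intervals as the step size vanishes. The result
covers the convex, strongly convex and transition coefficients of He and Fang.
Neither analyticity nor finiteness can be dropped. The iterates may have no
limit when $f$ is $C^\infty$ and strongly convex and $g$ is an absolute value,
or when $f$ is quadratic and $g$ is the indicator of a polygon. In contrast,
the two-sequence scheme of Tseng's type has a limit for every Lipschitz
$\nabla f$ and every proper closed convex $g$ on a Hilbert space, but this
limit solves a different inclusion. For $\mu$-strongly convex $f$, finite $g$
on $\R^n$, and the constant or sampled transition coefficients, the two
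dynamics have exact worst-case decay exponents $\frac43\sqrt\mu$ and
$\sqrt\mu$.
\end{abstract}

\noindent\textbf{Keywords:} Nesterov acceleration; FISTA; differential
inclusions; continuous-time limits; uniqueness; transition parameters

\section{Introduction}

\subsection{Problem setting and motivation}

Consider the composite problem
\[
 \min_{x\in\cH}\Phi(x):=f(x)+g(x)
\]
on a real Hilbert space $\cH$. Throughout, $\nabla f$ is $L$-Lipschitz, $g$ is
proper, lower semicontinuous and convex, and the starting point $x_0$ belongs
to $\operatorname{dom}g$. Convexity of $f$ is assumed only where stated.

He and Fang \cite{HF} connect convex and strongly convex Nesterov acceleration
through a coefficient function $\theta(t)$ and a parameter $\mu\ge0$. For
composite objectives their model is equivalent to
\begin{equation}\label{I}
 \ddot x+\delta(t)\dot x+\nabla f(x)+\partial g(x)\ni0,
 \qquad \delta=\frac{1+\dot\theta}{\theta}+\mu\theta .
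\end{equation}
The choice $\mu=0$, $\theta=t/2$ gives the damping $3/t$ associated with FISTA
\cite{BT,SBC}. A \emph{solution} of \eqref{I} is a $C^1$ function on
$[0,\infty)$ with $x(0)=x_0$ and $\dot x(0)=0$, whose derivative is locally
absolutely continuous on $(0,\infty)$, and which satisfies \eqref{I} almost
everywhere.

From this model, \cite{HF} derives two algorithms and proves a common energy
estimate for them. The derivation is formal, and the continuous-time theorems
of \cite{HF} concern differentiable objectives. We ask whether the model
determines a trajectory when $g$ is nonsmooth, and whether the two algorithms
approach it.

\subsection{One-sequence and two-sequence schemes}

Let $s>0$ be a step size with $\mu s<1$. Put $h=\sqrt s$, $r_k=(k-1)h$,
$\tau_k=h/\theta_{k+1}$ and $\omega_k=(\tau_k-\mu s)/(1-\mu s)$. Starting from
$x_1=z_1=x_0$, both algorithms of \cite{HF} have the form
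\begin{equation}\label{scheme}
\begin{aligned}
 y_k&=x_k+\omega_k(z_k-x_k),\\
 z_{k+1}&=z_k-h\theta_{k+1}\bigl(\mu(z_k-y_k)+\nabla f(y_k)+p_{k+1}\bigr),\\
 x_{k+1}&=x_k+\tau_k(z_{k+1}-x_k).
\end{aligned}
\end{equation}
The \emph{one-sequence scheme} takes $p_{k+1}\in\partial g(x_{k+1})$.
Equivalently,
\[
 x_{k+1}=\prox_{sg}(y_k-s\nabla f(y_k)),\qquad
 y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\omega_k(\theta_k/h-1).
\]
The \emph{two-sequence scheme} takes $p_{k+1}\in\partial g(z_{k+1})$. It is of
the type introduced in \cite{AT,Tseng}.

\begin{assumption}\label{A1}
The function $\theta$ is real analytic near $[0,\infty)$ and nondecreasing on
$[0,\infty)$. Either $\theta(0)>0$, or $\theta(0)=0<\dot\theta(0)$. For each
small $s$, the sequence $\{\theta_k\}$ is nondecreasing, with $\theta_k\ge h$
and $\mu\theta_k^2\le1$. For every $T>0$,
\[
 \eta_T(s):=\max_{r_k\le T}|\theta_k-\theta(r_k)|\to0\qquad\text{as }s\downarrow0.
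\]
\end{assumption}

It follows that $0\le\omega_k\le\tau_k\le1$, that $\delta>0$, and that
$t\delta(t)$ is analytic at $0$. The assumption covers:
\begin{itemize}
\item the rule $\beta_k=(k-1)/(k+\gamma-1)$, $\gamma\ge3$, with
$\theta=t/(\gamma-1)$;
\item the constant rule $\theta_k=1/\sqrt\mu$;
\item the hyperbolic, exponential, algebraic and polynomial sampled
transitions of \cite[Corollary 3.4]{HF};
\item the rule $\theta_1=h$,
$(\theta_{k+1}-\theta_k)(1+\theta_k/\theta_{k+1})=h(1-\mu\theta_k^2)$, which is
FISTA when $\mu=0$ and \cite[Algorithm 5]{CP} when $\mu>0$.
\end{itemize}
In the first three cases $\eta_T=O(h)$. In the last, the increments are at most
$h$, and every limit solves $2\dot\theta+\mu\theta^2=1$ with $\theta(0)=0$.

\subsection{Continuous-time models and existing limitations}

Su, Boyd and Cand\`es \cite{SBC} proved convergence to the continuous model for
smooth objectives. For nonsmooth objectives, including the Lasso, they proposed
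an equation driven by a directional subgradient. They obtained its $O(t^{-2})$
rate under the hypothesis that a solution exists. Apidopoulos, Aujol and Dossal
\cite{AAD} studied shock solutions of \eqref{I} and their decay. Neither work
identifies the limit of FISTA.

The difficulty is that $\partial g$ acts on the position in a second-order
equation, so its monotonicity gives no contraction. This is familiar in impact
mechanics, where uniqueness can fail for $C^\infty$ forces \cite{Sch}. For
analytic data and independent unilateral constraints, uniqueness was proved by
Percivale \cite{Per} in the elastic case and by Ballard \cite{Bal} for general
impact laws. Time-stepping methods for impacts are studied in \cite{PS}, and
sensitivity at corners in \cite{Pao}. Linear systems with one relay of relative
degree two are treated in \cite{PHN}. These results concern walls or a single
switch. A polyhedral regularizer has many switching surfaces, whose normals may
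be dependent, and the damping in \eqref{I} is singular at the initial time.

\subsection{Contributions and organization}

Our main theorem uses the following hypothesis.

\begin{assumption}\label{A2}
We have $\cH=\R^n$ and $g=\max_{i\in I}\ell_i$, where $I$ is finite and
$\ell_i(x)=\ip{a_i}{x}+b_i$. The space $\R^n$ is a finite union of cells, each
defined by finitely many inequalities $\varphi\ge0$ with $\varphi$ real
analytic on $\R^n$. On each cell, $\nabla f$ agrees with an analytic map
defined on a neighborhood of that cell.
\end{assumption}

This includes least-squares, logistic, Huber and squared-hinge losses, with or
without a ridge term. They may be combined with the $\ell_1$, $\ell_\infty$,
sorted $\ell_1$, fused Lasso or anisotropic total-variation penalty. The
contributions are the following.

\begin{itemize}
\item Under Assumptions \ref{A1} and \ref{A2}, inclusion \eqref{I} has a unique
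solution, with finitely many analytic pieces on each bounded interval
(Theorem \ref{T:wp}). The one-sequence scheme converges to it
(Theorem \ref{T:one}). On this class, this settles the existence question left
in \cite{SBC} and identifies the limit of FISTA.

\item The one-sequence scheme can have no limit at all. This happens for a
$C^\infty$ strongly convex $f$ with an absolute-value penalty
(Theorem \ref{T:smooth}). It also happens for a convex quadratic on a polygon
(Theorem \ref{T:corner}).

\item Under Assumption \ref{A1} alone, the two-sequence scheme converges, with
an explicit error bound, to the unique solution of
\begin{equation}\label{II}
 \ddot x+\delta(t)\dot x+\nabla f(x)+\partial g(x+\theta\dot x)\ni0
\end{equation}
(Theorem \ref{T:two}). Thus the two schemes of \cite{HF} do not discretize the
same dynamic, although the estimates proved there are unaffected. The two
limits have different exact decay exponents under strong convexity
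(Theorem \ref{T:rates}).
\end{itemize}

Our uniqueness proof follows the plan of Ballard \cite{Bal}: construct an
analytic local solution, as in \cite{Lot}, and compare every other solution
with it through an energy. We carry this out with a proximal iteration on
analytic germs and a relative energy that needs no independence of the active
gradients. Evaluation at $x+\theta\dot x$ is known from implicit Hessian
damping \cite{ALP} and from averaged first-order flows \cite{KBB,ABN}. The
exponent $\frac43\sqrt\mu$ for constant damping is due to Aujol, Dossal and
Rondepierre \cite{ADR}; see also \cite{PT}, and \cite{PoS} for the smooth
discrete method.

Section \ref{S2} studies the two dynamics. Section \ref{S3} identifies the
limits of the schemes and compares their rates. Section \ref{S4} gives the
counterexamples. The letter $C$ denotes constants that may change from line to
line.

\section{Continuous-time dynamics}\label{S2}

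\subsection{Local analytic solutions}

We work near an arbitrary initial time, translated to $0$, with
\begin{equation}\label{loc}
 \ddot x+d(t)\dot x+\nabla f(x)+\partial g(x)\ni0,\qquad x(0)=x_0,\quad\dot x(0)=v_0 .
\end{equation}
Here $td(t)$ is analytic near $0$, its value $\gamma$ at $0$ is nonnegative,
and $v_0=0$ if $\gamma>0$. No sign condition is imposed on $d$ when $\gamma=0$.

Call a pair $(x,p)$ of analytic germs at $0$ \emph{admissible with basis}
$B\subset I$ if the vectors $a_i$, $i\in B$, are affinely independent and, for
all small $t>0$,
\begin{equation}\label{adm}
 p=\sum_{i\in B}\lambda_ia_i,\qquad \lambda_i\ge0,\qquad
 \sum_{i\in B}\lambda_i=1,\qquad \ell_i(x)=g(x)\quad(i\in B).
\end{equation}
Then the $\lambda_i$ are analytic and $p\in\partial g(x)$.

An analytic germ that is nonnegative along some sequence $t\downarrow0$ is
nonnegative for all small $t>0$. We use this fact repeatedly. In particular, an
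analytic germ $x$ stays in one cell for small $t\ge0$, so $\nabla f(x)$ is
again an analytic germ.

\begin{proposition}\label{P:an}
Under Assumption \ref{A2}, there is an admissible pair $(x,p)$ with
$x(0)=x_0$, $\dot x(0)=v_0$ and $\ddot x+d\dot x+\nabla f(x)+p=0$ for small
$t>0$.
\end{proposition}

\begin{proof}
\emph{Proximal steps preserve analyticity.} Let $w$ be an analytic germ, let
$c>0$, and put $\kappa=t^2/c$. We claim that $x=\prox_{\kappa g}(w)$ and
$p=(w-x)/\kappa$ form an admissible pair. For an affinely independent family
indexed by $B$, consider the linear system
\[
 x+\sum_{i\in B}m_ia_i=w,\qquad \sum_{i\in B}m_i=\kappa,\qquad
 \ell_i(x)=\ell_j(x)\quad(i,j\in B).
\]
It has a unique solution $(x,m)$. This solution is affine in $(w,\kappa)$, and
hence analytic in $t$. It gives the proximal point if $m_i\ge0$ and
$\ell_i(x)\ge\ell_j(x)$ for all $i\in B$ and $j\in I$. By Carath\'eodory's
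theorem, these inequalities hold for some $B$ at each $t>0$. One $B$ works
along a sequence $t\downarrow0$, and therefore for all small $t>0$. The germs
$\lambda_i=m_i/\kappa$ are meromorphic and bounded, so they are analytic.

\emph{Approximate solutions of every order.} For each $k\ge2$ we construct an
admissible pair $(x^k,p^k)$ with $x^k=x_0+v_0t+O(t^2)$ and
\[
 \rho^k:=\ddot x^k+d\dot x^k+\nabla f(x^k)+p^k=O(t^{k-2}).
\]
For $k=2$, take $x^2=\prox_{t^2g}(x_0+v_0t)$. Given the pair of order $k$, put
$c=k(k-1+\gamma)$, $\kappa=t^2/c$, and
\[
 x^{k+1}=\prox_{\kappa g}\bigl(x^k+\kappa(p^k-\rho^k)\bigr),\qquad
 e=x^{k+1}-x^k,\qquad p^{k+1}=p^k-\rho^k-e/\kappa .
\]
The new pair is admissible by the first step. Since
$x^k=\prox_{\kappa g}(x^k+\kappa p^k)$, nonexpansiveness gives
$\norm e\le\kappa\norm{\rho^k}=O(t^k)$. Therefore
\[
 \rho^{k+1}=\ddot e+d\dot e-ct^{-2}e+\nabla f(x^{k+1})-\nabla f(x^k)=O(t^{k-1}),
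\]
because the choice of $c$ cancels the coefficient of $t^{k-2}$.

\emph{An exact solution.} Some basis $B$ and some cell $P$ occur together for
infinitely many $k$. We keep only these $k$. Let $F$ be the analytic map that
represents $\nabla f$ on $P$. Let $M$ be the affine space on which the
$\ell_i$, $i\in B$, coincide, and let $\Pi$ be the orthogonal projection onto
its direction space. Then $x_0\in M\cap P$ and $\Pi v_0=v_0$. Fix $i_0\in B$.
The equation
\begin{equation}\label{face}
 \ddot x+d\dot x+\Pi\bigl(F(x)+a_{i_0}\bigr)=0
\end{equation}
has an analytic solution in $M$ with data $(x_0,v_0)$. For $\gamma=0$ this is
Cauchy's theorem. For $\gamma>0$, write $d=\gamma/t+\dot D$ with $D$ analytic.
The equation becomes
\[
 \dot x(t)=-t\int_0^1r^\gamma e^{D(rt)-D(t)}\,\Pi\bigl(F(x(rt))+a_{i_0}\bigr)\,dr,
\]
and is solved by contraction among bounded holomorphic functions on a small
disc.

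Define $p=-\ddot x-d\dot x-F(x)$. Since $\Pi(p-a_{i_0})=0$, we can write
$p=\sum_{i\in B}\lambda_ia_i$ with analytic $\lambda_i$ of sum one. Each $x^k$
satisfies \eqref{face} with residual $\Pi\rho^k$. If $x^k-x$ has a nonzero
leading term of degree $j$, then $j\ge2$, and this residual has a nonzero term
of degree $j-2$ because $j(j-1+\gamma)>0$. Hence $x^k-x=O(t^k)$ and
$p^k-p=O(t^{k-2})$.

Consider the germs $\lambda_i$, the germs $\ell_{i_0}(x)-\ell_j(x)$, and the
germs $\varphi(x)$ for the inequalities defining $P$. Each is bounded below by
$-O(t^{k-2})$ for arbitrarily large $k$. Being analytic, each is nonnegative
for small $t>0$. Thus $(x,p)$ is admissible and $F(x)=\nabla f(x)$.
\end{proof}

\subsection{Uniqueness and global structure}

\begin{proposition}\label{P:un}
Under Assumption \ref{A2}, every solution $y$ of \eqref{loc} agrees near $0$
with the germ $x$ of Proposition \ref{P:an}.
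\end{proposition}

\begin{proof}
Write $\ddot y+d\dot y+\nabla f(y)+q=0$ with $q\in\partial g(y)$. We have
$\norm{\dot y-v_0}\le Ct$. This is immediate if $\gamma=0$. If $\gamma>0$, it
follows from $d>0$, which gives $\frac{d}{dt}\norm{\dot y}\le C$. Also
$\frac{d}{dt}g(y)=\ip q{\dot y}$ almost everywhere, since
$r\mapsto g(y(r))-\ip{q(t)}{y(r)}$ has a minimum at $r=t$.

Put $e=y-x$ and $e_i=g(y)-\ell_i(y)$ for $i\in B$. Since $g(x)=\ell_i(x)$, we
have $0\le e_i\le C\norm e$. Define the relative energy
\[
 \mathcal E=\tfrac12\norm{\dot e}^2+\tfrac12\norm e^2+\sum_{i\in B}\lambda_ie_i .
\]
The derivative of the sum is $\sum\dot\lambda_ie_i+\ip{q-p}{\dot y}$.
Subtracting the two equations of motion then gives
\[
 \dot{\mathcal E}=\sum_{i\in B}\dot\lambda_ie_i+\ip{q-p}{\dot x}
 -d\norm{\dot e}^2+\ip{e-\nabla f(y)+\nabla f(x)}{\dot e}.
\]
For small $t$, the vector $q$ is a convex combination of vectors $a_j$ with
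$\ell_j(x_0)=g(x_0)$. For such $j$, the slack $g(x)-\ell_j(x)$ is analytic,
nonnegative, and zero at $0$. It is therefore nondecreasing near $0$, and its
derivative is $\ip{p-a_j}{\dot x}$. Hence $\ip{q-p}{\dot x}\le0$. Since $d$ is
bounded below,
\begin{equation}\label{rel}
 \dot{\mathcal E}\le\sum_{i\in B}\dot\lambda_ie_i+C\mathcal E .
\end{equation}

Discard the $\lambda_i$ that vanish identically. Let $m_i$ be the order of
vanishing at $0$ of each remaining one, so that
$\dot\lambda_i\le(m_i/t+C)\lambda_i$. Suppose that $\mathcal E=O(t^\nu)$ with
$\nu\ge2$; this holds for $\nu=2$. Then $\norm e=O(t^{\nu/2+1})$. Each term of
\eqref{rel} with $m_i\ge\nu$ is consequently $O(t^{3\nu/2})$. Let $m<\nu$ be
the largest of the other orders, or $0$ if there is none. Then
\begin{equation}\label{boot}
 \dot{\mathcal E}\le(m/t+C)\mathcal E+O(t^{3\nu/2}),\qquad
 t^{-m}\mathcal E\to0\quad(t\downarrow0).
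\end{equation}
Integration gives $\mathcal E=O(t^{3\nu/2+1})$. After finitely many
repetitions, $\nu>\max_im_i$. The remainder in \eqref{boot} is then absent, and
integration gives $\mathcal E=0$.
\end{proof}

For $x,v\in\R^n$, let $G(x,v)$ be the element of least norm among the
maximizers of $\ip{\cdot}{v}$ over $\nabla f(x)+\partial g(x)$. For convex $f$
it is a directional subgradient in the sense of \cite{SBC}.

\begin{theorem}\label{T:wp}
Under Assumptions \ref{A1} and \ref{A2}, inclusion \eqref{I} has exactly one
solution. Every interval $[0,T]$ splits into finitely many intervals on which
$x$ is analytic and on whose interiors the active set $\{i:\ell_i(x)=g(x)\}$ is
constant. At every $t>0$,
\begin{equation}\label{dir}
 \ddot x(t+)+\delta(t)\dot x(t)+G(x(t),\dot x(t))=0 .
\end{equation}
\end{theorem}

\begin{proof}
Propositions \ref{P:an} and \ref{P:un} give local existence and uniqueness at
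$t=0$, and from any state at a positive time. Since $\delta>0$ and the force
grows at most linearly, $(x,\dot x)$ has a limit at any finite endpoint of its
interval of existence. The solution is therefore global and unique.

At $t_0>0$, the reversed curve $r\mapsto x(t_0-r)$ solves \eqref{loc} with
$d(r)=-\delta(t_0-r)$ and $\gamma=0$. Thus $x$ agrees with an analytic germ on
each side of $t_0$. The slacks are analytic on each side, so the active set is
constant there. Compactness of $[0,T]$ gives the finite partition.

Finally, consider the germ to the right of $t$. Let $J\supset B$ be the set of
indices whose slack vanishes at $t$ together with its first derivative. The
maximizers of $\ip\cdot{\dot x}$ over $\partial g(x)$ form the convex hull of
$\{a_j:j\in J\}$. For $j\in J$ we have $\ip{p-a_j}{\dot x}=0$ and
$\ip{p-a_j}{\ddot x(t+)}\ge0$. The equation of motion then gives
$\ip{a_j-p}{\nabla f(x)+p}\ge0$. This says that $\nabla f(x)+p=G(x,\dot x)$.
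\end{proof}

\begin{remark}
For the Lasso, the limiting trajectory changes its support and its signs only
finitely often in bounded time. No strict complementarity or general position
of the data is required.
\end{remark}

\subsection{The second dynamic}

We interpret \eqref{II} through $z=x+\theta\dot x$, that is, as the system
\begin{equation}\label{IIb}
 \dot x=\frac{z-x}{\theta},\qquad
 \dot z\in-\theta\bigl(b+\partial g(z)\bigr),\qquad b:=\mu(z-x)+\nabla f(x).
\end{equation}
Solutions are continuous on $[0,\infty)$, locally absolutely continuous on
$(0,\infty)$, and satisfy $x(0)=z(0)=x_0$. Put $\sigma(t)=\int_0^t\theta$.

\begin{proposition}\label{P:two}
Under Assumption \ref{A1}, system \eqref{IIb} has a unique solution. On bounded
intervals, $x$ is Lipschitz in $t$, and $z$ and $b$ are $\frac12$-H\"older both
in $t$ and in $\sigma$.
\end{proposition}

\begin{proof}
The first equation gives
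\[
 x(t)=e^{-\int_0^t1/\theta}x_0+\int_0^t\frac{e^{-\int_r^t1/\theta}}{\theta(r)}\,z(r)\,dr,
\]
where the first term is zero if $\theta(0)=0$. Thus $x(t)$ is an average of
earlier values of $z$. It follows that $z\mapsto b$ is Lipschitz for the
supremum norm on each $[0,t]$.

In the variable $\sigma$, the second equation is $Z'+\partial g(Z)\ni-b$. For
$b\in L^2$ and $x_0\in\operatorname{dom}g$, this equation has a unique solution
$Z\in H^1$. Two such solutions satisfy
$\norm{Z-\tilde Z}(\sigma)\le\int_0^\sigma\norm{b-\tilde b}$
\cite[Chapter III]{Bre}. Picard iteration gives existence and uniqueness for
\eqref{IIb}.

Since $Z\in H^1$, it is $\frac12$-H\"older. Hence
$\norm{z(t)-x(t)}\le C\sqrt{\sigma(t)}\le C\sqrt{t\theta(t)}$. On bounded
intervals $\theta(t)\ge ct$ for some $c>0$. Consequently $\dot x$ is bounded,
and $t$ is a $\frac12$-H\"older function of $\sigma$. Also $\sigma$ is
Lipschitz in $t$. The remaining claims follow.
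\end{proof}

\section{Limits of the accelerated forward-backward schemes}\label{S3}

\subsection{The one-sequence scheme}

Write $v_k=(x_{k+1}-x_k)/h$. We say that the scheme converges to a curve $x$
if, for every $T>0$,
\begin{equation}\label{conv}
 \max_{r_k\le T}\bigl(\norm{x_k-x(r_k)}+\norm{v_k-\dot x(r_k)}\bigr)\to0 .
\end{equation}

\begin{lemma}\label{L:comp}
Let $\cH=\R^n$, let $g$ be globally Lipschitz, and let Assumption \ref{A1}
hold. Every sequence $s\downarrow0$ has a subsequence along which the
one-sequence scheme converges to a solution of \eqref{I}.
\end{lemma}

\begin{proof}
Put $G_k=\norm{\nabla f(y_k)+p_{k+1}}$. From \eqref{scheme},
\[
 \norm{z_{k+1}-x_{k+1}}\le\norm{z_{k+1}-x_k}\le\norm{z_k-x_k}+h\theta_{k+1}G_k .
\]
Since $\{\theta_k\}$ is nondecreasing, this gives
$\norm{v_k}\le h\sum_{j\le k}G_j$ and $\norm{y_k-x_k}\le h\norm{v_{k-1}}$,
where $v_0=0$. For $r_k\le T$ we therefore have
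$G_k\le C(1+\max_{j<k}\norm{v_j})$. The discrete Gronwall inequality yields
$\norm{v_k}\le Ckh$.

The piecewise linear interpolants of $x_k$ and $z_k$ are thus uniformly
Lipschitz on $[0,T]$. Along a subsequence they converge uniformly to curves $x$
and $z$, and the step functions formed from $p_{k+1}$ converge weakly to some
$p$. Integrate the subgradient inequality against nonnegative test functions
and pass to the limit. This shows that $p(t)\in\partial g(x(t))$ almost
everywhere.

Passing to the limit in \eqref{scheme} gives, for $t>0$,
\[
 \dot x=(z-x)/\theta,\qquad \dot z=-\theta\bigl(\mu(z-x)+\nabla f(x)+p\bigr),
 \qquad\norm{\dot x(t)}\le Ct .
\]
Eliminating $z$ gives \eqref{I}. The velocities
$v_k=(z_{k+1}-x_k)/\theta_{k+1}$ converge uniformly away from $0$, and they are
uniformly small near $0$. A diagonal argument in $T$ finishes the proof.
\end{proof}

\begin{theorem}\label{T:one}
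Under Assumptions \ref{A1} and \ref{A2}, the one-sequence scheme converges in
the sense of \eqref{conv}, as $s\downarrow0$, to the unique solution of
\eqref{I}. In particular, this holds for FISTA.
\end{theorem}

\begin{proof}
By Lemma \ref{L:comp}, every sequence of step sizes has a convergent
subsequence. By Theorem \ref{T:wp}, all the limits coincide.
\end{proof}

\subsection{The two-sequence scheme}

\begin{theorem}\label{T:two}
Let Assumption \ref{A1} hold, and let $(x,z)$ solve \eqref{IIb}. For every
$T>0$ there is a constant $C$ such that, for all small $s$, the two-sequence
scheme satisfies
\[
 \max_{r_k\le T}\bigl(\norm{x_k-x(r_k)}+\norm{z_k-z(r_k)}\bigr)
 \le C\bigl(\sqrt s+\eta_{T+1}(s)\bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Put $\epsilon=h+\eta_{T+1}$, $\Delta_k=h\theta_{k+1}$ and
$b_k=\mu(z_k-y_k)+\nabla f(y_k)$. Fix $w$ and $p_w\in\partial g(w)$.
Nonexpansiveness of the proximal map gives
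\[
 \norm{z_{k+1}-w}\le\norm{z_k-w}+\Delta_k\norm{b_k+p_w}.
\]
The points $x_k$ and $y_k$ are convex combinations of $z_1,\dots,z_k$. By
Gronwall's inequality, the iterates and $b_k$ are bounded uniformly in $s$ for
$r_k\le T$.

\emph{Error in the averaging step.} Let
$\zeta_k=\max_{j\le k}\norm{z_j-z(r_j)}$. Averaging the identity
$z=x+\theta\dot x$ over $[r_k,r_{k+1}]$ and using Proposition \ref{P:two}, we
find
\[
 x(r_{k+1})=(1-\tau_k)x(r_k)+\tau_k\bigl(z(r_{k+1})+O(\sqrt\epsilon)\bigr).
\]
By induction, $\norm{x_k-x(r_k)}\le\zeta_k+C\sqrt\epsilon$. Since
$\omega_k\theta(r_k)\le\epsilon$, the same bound holds for
$\norm{y_k-x(r_k)}$.

Let $\sigma_k=\sum_{j<k}\Delta_j$, so that
$|\sigma_k-\sigma(r_k)|\le C\epsilon$. Regarding $b$ as a function of $\sigma$,
we obtain
\begin{equation}\label{berr}
 \norm{b_k-b(\sigma)}\le C(\zeta_k+\sqrt\epsilon)
 \qquad(\sigma_k\le\sigma\le\sigma_{k+1}).
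\end{equation}

\emph{Error in the proximal step.} We use the error estimator of \cite{NSV},
\[
 D_k=g(z_k)-g(z_{k+1})-\ip{p_{k+1}}{z_k-z_{k+1}}\ge0 .
\]
Since $z_{k+1}-z_k=-\Delta_k(b_k+p_{k+1})$ and $g$ has an affine minorant,
\[
 \sum_{k<N}D_k\le g(x_0)-g(z_N)+\tfrac14\sum_{k<N}\Delta_k\norm{b_k}^2\le C .
\]
Let $Z_s$ interpolate the values $z_k$ linearly at the nodes $\sigma_k$, and
let $Z$ be $z$ as a function of $\sigma$. On $[\sigma_k,\sigma_{k+1}]$,
convexity gives $g(w)\ge g(Z_s)+\ip{p_{k+1}}{w-Z_s}-D_k$ for all $w$. Take
$w=Z$ and add the subgradient inequality at $Z$. This yields
\[
 \tfrac12\tfrac{d}{d\sigma}\norm{Z_s-Z}^2\le D_k+\norm{b_k-b}\,\norm{Z_s-Z}.
\]
We have $\sum\Delta_kD_k\le Ch$. Integrating, and using \eqref{berr} and the
H\"older continuity of $Z$, we get
\[
 \zeta_N\le C\sqrt\epsilon+C\sum_{k<N}\Delta_k\zeta_k .
\]
Gronwall's inequality gives $\zeta_N\le C\sqrt\epsilon$.
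\end{proof}

\subsection{Exact decay exponents}

For a trajectory $x$, define
$\varrho(x)=-\limsup_{t\to\infty}t^{-1}\ln(\Phi(x(t))-\Phi^*)$, where
$\Phi^*=\min\Phi$.

\begin{theorem}\label{T:rates}
Let $f$ be $\mu$-strongly convex with $\mu>0$. Let $\theta$ be the constant
$1/\sqrt\mu$ or one of the four transitions of \cite[Corollary 3.4]{HF}.
\begin{enumerate}
\item[(i)] If $g$ is finite on $\cH=\R^n$, every solution of \eqref{I} has
$\varrho\ge\frac43\sqrt\mu$.
\item[(ii)] The solution of \eqref{IIb} has $\varrho\ge\sqrt\mu$.
\item[(iii)] Both bounds are attained for $f(x)=\mu x^2/2$, $g(x)=|x|$ and
$x_0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all these cases $\theta(t)\to1/\sqrt\mu$ and $\delta(t)\to2\sqrt\mu$. Let
$x^*$ be the minimizer.

(i) We use the energy of \cite{ADR}. Put $\alpha=\frac43\sqrt\mu$, $e=x-x^*$,
$V=\Phi(x)-\Phi^*$ and
\[
 E=V+\tfrac12\norm{\dot x+\alpha e}^2-\tfrac{\alpha^2}4\norm e^2
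 \ \ge\ \tfrac19V+\tfrac12\norm{\dot x+\alpha e}^2 .
\]
In particular, $E$ controls $\norm e^2+\norm{\dot x}^2$. With
$p=-\ddot x-\delta\dot x\in\partial\Phi(x)$, differentiation gives
\begin{equation}\label{Edot}
 \dot E+\alpha E=-\alpha\bigl(\ip pe-V-\tfrac{\alpha^2}4\norm e^2\bigr)
 -(\delta-2\sqrt\mu)\ip{\dot x}{\dot x+\alpha e}.
\end{equation}
By strong convexity, the first bracket is at least $\mu\norm e^2/18$. Hence
$\dot E\le(-\alpha+o(1))E$.

(ii) For these coefficients, \cite[Theorems 3.2 and 3.3]{HF} give
\[
 \Phi(x_k)-\Phi^*\le\frac{\theta_1^2(\Phi(x_0)-\Phi^*)+\frac12\norm{x_0-x^*}^2}
 {\theta_k^2}\prod_{i=2}^k(1-h\mu\theta_i).
\]
Theorem \ref{T:two} and lower semicontinuity yield
$\Phi(x(t))-\Phi^*\le C\theta(t)^{-2}e^{-\mu\sigma(t)}$.

(iii) For \eqref{IIb}, the second equation reduces to
$\dot z\in-\theta(\mu z+\partial|z|)$. Thus $z$ decreases to zero in finite
time and stays there. At that time $x>0$, and afterwards $\dot x=-x/\theta$.
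Hence $\varrho=\sqrt\mu$.

For \eqref{I}, the first bracket in \eqref{Edot} equals $\mu x^2/18=O(E^2)$.
Thus $E$ stays positive and $t^{-1}\ln E\to-\alpha$. Suppose that
$V=O(e^{-\alpha't})$ for some $\alpha'>\alpha$. Integrating
$\frac{d}{dt}(x\dot x)=\dot x^2-\delta x\dot x-xp$ over $[t,\infty)$ gives
$\int_t^\infty\dot x^2=O(e^{-\alpha't})$. Then
$\int_t^\infty E=O(e^{-\alpha't})$, a contradiction.
\end{proof}

\section{Examples without a continuous-time limit}\label{S4}

In this section $\mu=0$ and $\theta(t)=t/2$, so $\delta(t)=3/t$. The starting
point is $x_0=0\in\R^2$.

\subsection{A smooth loss with an absolute-value penalty}

The construction begins with two solutions: one coordinate either stays at zero
or bounces with increasing amplitude. This mechanism is classical in impact
problems \cite{Sch,Bal}. It is not sufficient here, because the algorithm
selects the solution that stays at zero. We show that an arbitrarily small
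smooth perturbation exchanges the outcomes of the two solutions, and we repeat
the exchange infinitely often.

\begin{theorem}\label{T:smooth}
Let $\{\theta_k\}$ satisfy Assumption \ref{A1} with $\mu=0$ and
$\theta(t)=t/2$, as in FISTA, and let $g(w,u)=|u|$. There are $T>0$ and a
strongly convex $f\in C^\infty(\R^2)$ with Lipschitz gradient such that the
one-sequence iterates $x_{\lceil T/\sqrt s\rceil}$ do not converge as
$s\downarrow0$.
\end{theorem}

\begin{proof}
\emph{Setting.} Fix $\chi\in C_c^\infty(\R)$ with $\chi(u)=u$ on $[-1,1]$, and
let
\[
 f(w,u)=\tfrac12(w-1)^2+\tfrac12(u-1)^2+\chi(u)\Gamma(w)+\psi(w).
\]
The functions $\Gamma$ and $\psi'$ will be smooth, compactly supported, and as
small in $C^2$ as needed. Then $f$ is strongly convex with Lipschitz gradient.

Along any solution, $\frac12\dot u^2+\frac12u^2+|u|-u$ has derivative at most
$|\Gamma\dot u|$ while $|u|\le1$. Hence $|u|\le1$ on $[0,2]$. With
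$\mathcal Lu=\ddot u+3\dot u/t+u$, inclusion \eqref{I} reads
\[
 \mathcal Lw=1-u\Gamma'(w)-\psi'(w),\qquad
 \mathcal Lu\in1-\Gamma(w)-\partial|u| .
\]
Let $Y(t)=2J_1(t)/t$, where $J_1$ is the Bessel function, and let $w_0=1-Y$.
Then $\mathcal LY=0$, and $w_0$ solves $\mathcal Lw_0=1$ from rest at $0$. On
$[1,2]$ we have $Y>0$ and $\dot w_0>0$, so also $\dot w>0$ there. We think of
$w$ as a clock.

In this proof, let $\sigma=\int_1^tr^{-3}Y(r)^{-2}dr$ and $m=Y\dot\sigma^2>0$.
Write $w=w_0+YW(\sigma)$ and $u=YU(\sigma)$. The equations become
\begin{equation}\label{WU}
 mW''=-u\Gamma'(w)-\psi'(w),\qquad mU''\in1-\Gamma(w)-\partial|U| .
\end{equation}

Fix a large $j_0$. For $j\ge j_0$, \emph{slot} $j$ is the interval
$1/(j+1)\le\sigma\le1/j$. We identify it with its image under $w_0$, and we
give positions in a slot as fractions of its length. A function on slot $j$ is
\emph{small} if it and each of its derivatives are bounded by $2^{-j}$ times a
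polynomial in $j$.

To \emph{round} a corner of a polygonal function $U$ means to convolve it near
the corner with the bump $e^{-1/(1-r^2)}$, scaled to have unit mass and support
of length $1/100$ of the slot. Suppose that the rounded function is positive
inside the rounding interval. On that interval we \emph{read off}
\[
 \Gamma(w_0)=-mU'',\qquad\psi'(w_0)=-u\Gamma'(w_0).
\]
Then $(W,U)=(0,U)$ solves \eqref{WU} there. We set $\Gamma$ and $\psi'$ to zero
wherever they are not explicitly defined.

\emph{Step 1: two solutions.} Define $U^*$ on slot $j$ as follows. Start with
value $0$ and slope $-2^{-j-1}$, and solve $mU''=2$ until the next zero. This
takes time $O(2^{-j})$ and ends with a slope $\nu_j=(1+o(1))2^{-j-1}$. Continue
linearly until meeting the line through $(1/j,0)$ with slope $-2^{-j}$, and
then follow that line. The corner is at position $2/3+o(1)$. Round it and read
off $\Gamma\ge0$ and $\psi'$.

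Both functions are small. They are therefore $C^\infty$ across $w_0(1)$, and
their $C^2$ norms tend to zero as $j_0\to\infty$. Call the resulting objective
$f_0$.

There are two solutions, both equal to $(w_0,0)$ for $t\le1$. The first, $M_0$,
follows $(W,U)=(0,U^*)$. The second, $R_0$, has $u=0$ and
$\mathcal Lw=1-\psi'(w)$; it is a solution because $0\le\Gamma\le2$. Let $T$ be
the time at position $1/2$ of slot $j_0$. At time $T$, the $u$-coordinates of
$R_0$ and $M_0$ are $0$ and some $c>0$.

\emph{Step 2: uniqueness away from the accumulation point.} Each objective
$f_n$ below differs from $f_0$ in finitely many slots. Its function $\Gamma$ is
a sum of bumps with disjoint supports, accumulating only at $w_0(1)$. Every
positive bump is increasing near its left endpoint. We claim local forward
uniqueness from any state, at a time $t_0$, with $w>w_0(1)$ and $\dot w>0$.

If $(u,\dot u)\ne0$, the sign of $u$ just after $t_0$ is determined, and the
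system is a smooth differential equation. The same holds if $u=\dot u=0$ and
$\Gamma<0$ just to the right of $w(t_0)$, because then $U''>0$.

In the remaining cases $u=\dot u=0$ at $t_0$, and $\Gamma\ge0$ just to the
right. Write $\Gamma$ for $\Gamma(w(t))$ and put
\[
 E=\tfrac12\dot u^2+\tfrac12u^2+|u|-(1-\Gamma)u .
\]
Then $E\ge\frac12\dot u^2+\Gamma u_+$ and $\dot E\le\dot\Gamma u$. If
$\Gamma\equiv0$, or if $\Gamma>0$ at $t_0$, Gronwall's inequality gives $E=0$.
Otherwise $\Gamma$ increases from zero. With $E^*(t)=\max_{[t_0,t]}E$, we get
$E^*\le\Gamma\cdot(t-t_0)\sqrt{2E^*}$, so $E=o(\Gamma)$ as $t\downarrow t_0$.
Also $\dot E\le(\dot\Gamma/\Gamma)E$, so $E/\Gamma$ is nonincreasing. Again
$E=0$. Thus $u=0$, and $w$ solves a smooth equation. This proves the claim.

The solution set is compact, by the limiting argument in Lemma \ref{L:comp}.
Uniqueness therefore also gives continuous dependence on such states.

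Let $M_n$ be the solution for $f_n$ that follows $(0,U^*)$ for small
$\sigma>0$. Let $R_n$ be the solution with $u=0$ for small $\sigma>0$. In the
algorithm, soft thresholding keeps $u_k$ exactly zero as long as $\Gamma\ge0$
at the query points. Lemma \ref{L:comp} and the claim show that, for $f_n$, the
scheme converges to $R_n$ on $[0,T]$.

\emph{Step 3: exchanging the outcomes.} Given $f_n$, take $J$ much larger than
$j_0$ and than the indices of all slots changed so far. We obtain $f_{n+1}$ by
redefining $\Gamma$ and $\psi'$ on slot $J$.

Let $U^*$ complete its negative excursion and leave with slope $\nu_J$.
Continue to position $0.1$, descend with slope $-\nu_J$ to zero, and stay at
zero. The second corner is at position $0.2+o(1)$. Round both corners and read
off $\Gamma$ and $\psi'$. The first bump of $\Gamma$ is positive and the second
is negative. This brings $M_{n+1}$ exactly to $u=\dot u=0$.

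The solution $R_{n+1}$ has $U=0$ until its clock reaches the negative bump.
Since all forces met so far are small, its $W$ and $W'$ are at most $2^{-J}$
times a polynomial in $J$ up to position $0.4$. In the negative bump,
$U''=-\Gamma(w)/m$ therefore differs from $-\Gamma(w_0)/m$ by at most $4^{-J}$
times a polynomial. After the bump, $U$ is affine, with slope $(1+o(1))\nu_J$
and with its zero at position $0.2+o(1)$. The function $W$ is affine as well.

Multiply this $W$ by a smooth cutoff that passes from $1$ at position $0.4$ to
$0$ at position $0.5$. Define $\psi'(w)=-mW''$ along the resulting clock. Next,
join $U$ to the line through $(1/J,0)$ with slope $-2^{-J}$. The corner is at
position $11/15+o(1)$. Round it and read off $\Gamma\ge0$ and $\psi'$.

All the new functions are small, so $f_{n+1}-f_n\to0$ in every $C^k$ norm as
$J\to\infty$. By construction,
\begin{equation}\label{sw1}
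 R_{n+1}=M_n\qquad\text{for }\sigma\ge1/J .
\end{equation}
The solution $M_{n+1}$ keeps $u=0$ through the rest of slot $J$ and through the
unchanged slots that follow it, because $\Gamma\ge0$ there. So does $R_n$.
After slot $J$ their clocks solve the same Lipschitz equation, and the
difference of their data tends to zero as $J\to\infty$. Their states therefore
approach each other at a fixed small $\sigma>0$. Continuous dependence gives
\begin{equation}\label{sw2}
 M_{n+1}(T)\to R_n(T)\qquad\text{as }J\to\infty .
\end{equation}

\emph{Step 4: diagonal construction.} At stage $n$, first choose
$s_n<1/(n+1)$ such that the iterate for $f_n$ at time $T$ is within $c/16$ of
$R_n(T)$. Then choose $J$ so large that:
\begin{itemize}
\item the error in \eqref{sw2} is at most $c2^{-n-4}$;
\item $\norm{f_{n+1}-f_n}_{C^{n+2}}\le2^{-n}$, and the required smallness of
$\Gamma$ and $\psi'$ is preserved;
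\item for each of $s_0,\dots,s_n$, the iterate at time $T$ changes by at most
$c2^{-n-5}$.
\end{itemize}
The last requirement can be met because finitely many iterations depend
continuously on $\nabla f$ in the supremum norm.

The limit $f=\lim f_n$ is $C^\infty$ and strongly convex, with Lipschitz
gradient. By \eqref{sw1} and \eqref{sw2}, the $u$-coordinate of $R_n(T)$ is
within $c/8$ of $0$ for even $n$, and within $c/8$ of $c$ for odd $n$. For $f$
and the step sizes $s_n$, the $u$-coordinate of the iterate at time $T$ is thus
alternately at most $c/4$ and at least $3c/4$.
\end{proof}

\subsection{A quadratic loss with a polygonal constraint}

\begin{theorem}\label{T:corner}
Let $\beta_k=(k-1)/(k+2)$. There are a convex quadratic $f$ on $\R^2$, a
compact convex polygon $K\ni0$, and $T>0$ with the following property. When $g$
is the indicator of $K$, the one-sequence iterates $x_{\lceil T/\sqrt s\rceil}$
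do not converge as $s\downarrow0$.
\end{theorem}

\begin{proof}
Take $f(u,w)=-u-w+\varepsilon w^2/2$ with $\varepsilon>0$ small. We first study
the unconstrained iterates for $kh\le2$. They satisfy
\[
 u_{k+1}-u_k=s(k+3)/4,\qquad u_k=s(k-1)(k+6)/8 .
\]
Let $\Psi(u)=u-\varepsilon u^2/3+\cdots$ be the entire solution of
$\frac u2\Psi''+\Psi'+\varepsilon\Psi=1$ with $\Psi(0)=0$. The unconstrained
continuous trajectory is $x(t)=(t^2/8,\Psi(t^2/8))$.

\emph{The discrete offset.} Insert $\Psi(u_k)$ into the recurrence
\[
 w_{k+1}-(1-s\varepsilon)\bigl(w_k+\beta_k(w_k-w_{k-1})\bigr)-s=0 .
\]
Taylor expansion at $u_k$ gives the residual
\[
 s^2k\Bigl(\frac\varepsilon4\Psi'(u_k)-\frac3{32}\Psi''(u_k)\Bigr)+O(s^2)
 =\Bigl(\frac5{16}+O(\varepsilon)\Bigr)\varepsilon s^2k+O(s^2).
\]
Put $e_k=w_k-\Psi(u_k)$ and $\pi_k=k(k+1)(k+2)$. Since
$\pi_k\beta_k=\pi_{k-1}$, the recurrence for $e_{k+1}-e_k$ telescopes after
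multiplication by $\pi_k$. Gronwall's inequality gives
$e_k=O(\varepsilon h+s)$ and $e_{k+1}-e_k=O(s)$. Substituting these bounds and
summing twice, we obtain
\begin{equation}\label{off}
 e_k/h=-\varepsilon(kh)^3/48+O(\varepsilon^2)+O(h).
\end{equation}

Choose orthonormal coordinates $(P,Q)$ centered at $x(1)$, in which
$\dot x(1)=(0,-v)$ with $v>0$. Orient the $P$-axis so that the offset
\eqref{off} has a positive $P$-component. Let $K$ be the intersection of the
wedge $\{Q\ge\max(P,2P)\}$ with a square so large that it plays no role below.

Measure lengths near the corner in units of $hv$. Fix
$\phi\in\{-\frac12,0\}$. By continuity in $s$, for each large $N$ we can choose
$s\sim N^{-2}$ such that the $N$th unconstrained iterate has $Q=\phi$. Along a
subsequence, the unconstrained iterates $N-1$ and $N$ converge in these units to
\[
 (\xi,\phi+1)\quad\text{and}\quad(\xi,\phi).
\]
By \eqref{off}, $\xi$ is positive and of order $\varepsilon$. All iterates
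before the $N$th lie in $K$, because the incoming curve makes an angle
$O(\varepsilon)$ with the $Q$-axis.

\emph{Two outgoing speeds.} Put $S=-(P+Q)$. At points with $S>0$, projection
onto the wedge equals projection onto $\{Q\ge P\}$, and so it preserves $S$.

If $\phi=-\frac12$, the $N$th projection is of this kind, and the increment of
$S$ tends to $1$. If $\phi=0$, the point $(\xi,0)$ is projected to
$(\xi/5,2\xi/5)$, and the increment of $S$ tends to $1+2\xi/5$. In both cases
the next point to be projected has $S>0$.

Return to the original units. The steps are $O(h)$, because
$\norm{x_{k+1}-x_k}\le\norm{x_k-x_{k-1}}+s\norm{\nabla f(y_k)}$. By induction,
for $k\ge N$ and for a fixed short time, $S$ keeps increasing and
\[
 S_{k+1}-S_k=\beta_k(S_k-S_{k-1})+O(s),\qquad1-\beta_k=O(h).
\]
Hence the limit points of $S$ at time $1+t$ equal $vt+O(t^2)$ in the first
case, and $(1+2\xi/5)vt+O(t^2)$ in the second. These differ for a small fixed
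$t>0$.
\end{proof}

\section{Conclusion}

For piecewise analytic losses and finite polyhedral regularizers in finite
dimension, FISTA and its strongly convex and transition variants have a unique
continuous-time limit, given by \eqref{I}. The limit can fail to exist if the
loss is only smooth, or if polyhedral constraints are allowed. The two-sequence
scheme has a limit without these restrictions. It evaluates the regularizer at
the auxiliary state, and this changes both the dynamic and its exact decay
exponent.

Two questions remain open. Theorem \ref{T:one} gives no rate in $s$. It also
does not cover nonpolyhedral regularizers such as group or nuclear norms, and
we do not know whether it extends to all finite semialgebraic convex functions.

\end{document}
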